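# A short proof of the lower bound on the iterative complexity of the Harker and Pang algorithm for the linear complementarity problem

Claude

*Autonomous unpublished manuscript*

Dussault, Frappier, and Gilbert studied a damped Newton-min scheme for the linear complementarity problem, in which each step stops between the first two kinks of the min-function along the Newton direction. They showed that, on the Fathi problem of dimension $n\geqslant 2$, the scheme takes exactly $n$ iterations from every point of an open polyhedron containing zero. We give a shorter, self-contained proof of their full result. After a diagonal scaling of $x-(Mx+q)$, their invariant becomes an ordering of coordinates, and the Newton target satisfies the inequalities of this ordering with equality. This single fact identifies the first kink and shows that the ordering survives the step. The count also holds for the Harker and Pang algorithm when its extra stepsizes stay below a threshold depending only on $n$ and the starting point.

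**Keywords:** Fathi problem, Harker and Pang algorithm, iterative complexity, line search, linear complementarity problem, Newton-min algorithm.

**AMS MSC 2010:** 49M15, 65K15, 90C33.

## 1 Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for a vector $x\in\mathbb R^n$ satisfying

$$0\leqslant x\perp (Mx+q)\geqslant 0. \tag{1.1}$$

Its solutions are the zeros of the piecewise affine map $F(x):=\min(x,Mx+q)$. There is exactly one when $M$ is a **P**-matrix, that is, when its principal minors are positive [4].

The Newton-min algorithm moves to the zero of the affine piece of $F$ that is active at the current point. It converges for **M**-matrices [1], but may cycle for **P**-matrices [2]. Harker and Pang [9] damped the step so that it ends just beyond the first kink of $F$. Finite termination of such methods is studied in [8], and a different globalization is developed in [6]. Recent complexity bounds for other LCP algorithms can be found in [3] (pivoting) and [10] (interior points).

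Dussault, Frappier, and Gilbert [5] placed the Harker and Pang algorithm with small extra stepsizes in a larger scheme, which they analyzed on the problem of Fathi [7]. For $n\geqslant2$, they defined sets $\mathcal X_1,\dots,\mathcal X_n$, with $0\in\mathcal X_1$, and proved that the scheme takes exactly $n-k+1$ iterations from any point of $\mathcal X_k$, $k<n$ [5; proposition 4.4]. Theirs is the only proof we know of.

This paper proves the same statement more simply, without using any result of [5]. We do owe to [5] the sets $\mathcal X_k$, the induction on $k$, the values of the Newton targets, the idea of verifying them with the triangular factor of $M$, and the observation that the ratios defining $\mathcal X_k$ do not depend on $k$. The variable $x-(Mx+q)$ is the classical one of normal maps [12]. The simplifications are the following.

- **The induction step.** In [5; lemma 4.2], the kink equations are solved and compared, and the ratio inequalities defining $\mathcal X_k$ are then propagated by a separate argument on quotients of sums. In scaled coordinates, both tasks are done by one linear identity, (4.4) below.
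- **The targets.** We expand them around the solution. One integer matrix-vector product then gives both their values and the sign of their slacks, which are two separate computations in [5; lemma 3.1].
- **Early termination.** A separating hyperplane excludes it, in place of the proof by contradiction of [5; lemma 4.3].

Section 2 recalls the algorithms, section 3 computes the targets, and section 4 proves the iteration count.

*Notation.* We write $[i:j]$ for the set of integers from $i$ to $j$, which is empty if $j<i$. The vector of ones is $e$ and the first basis vector is $e^1$. Index sets used as subscripts select subvectors and submatrices.

## 2 The algorithmic scheme

Let $M$ be a **P**-matrix and let $x$ be a point *off the kinks*, meaning that $x_i\neq(Mx+q)_i$ for all $i$. Set

$$A:=\{i: x_i<(Mx+q)_i\},\qquad I:=\{i:x_i>(Mx+q)_i\}.$$

The *target* of $x$ is the unique point $\hat x$ such that

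$$\hat x_A=0\qquad\text{and}\qquad (M\hat x+q)_I=0, \tag{2.1}$$

and the Newton-min direction is $d:=\hat x-x$. A *break-stepsize* is a number $t>0$ for which some component of $(x+td)-M(x+td)-q$ vanishes. The distinct break-stepsizes are denoted by $\breve\alpha_1<\breve\alpha_2<\cdots$.

> **Algorithm 2.1 (Newton-min-HP-ext scheme [5; algorithm 2.5])** From a point $x$ that is off the kinks and does not solve (1.1), move to $x^+:=x+\alpha d$, with $\alpha$ chosen as follows.
>
> 1. If $(0,1)$ contains no break-stepsize, then $\alpha=1$ and the algorithm stops.
> 2. If it contains exactly one, then $\alpha$ is arbitrary in $(\breve\alpha_1,1]$.
> 3. If it contains two or more, then $\alpha$ is arbitrary in $(\breve\alpha_1,\breve\alpha_2)$.

> **Algorithm 2.2 (Harker and Pang [9], in the form of [5; algorithm 2.4])** Fix $\omega\in(0,1/2)$. Keep rule 1, and replace rules 2 and 3 by $\alpha=\breve\alpha_1+\varepsilon$. The *extra stepsize* $\varepsilon>0$ must be such that $\alpha$ is not a break-stepsize and $\|F(x^+)\|_2^2\leqslant(1-2\omega\alpha)\|F(x)\|_2^2$.

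As noted in [5], every small enough $\varepsilon>0$ meets these two requirements. Indeed, the break-stepsizes are finite in number, $F(x+\breve\alpha_1d)=(1-\breve\alpha_1)F(x)$, and $(1-\breve\alpha_1)^2<1-2\omega\breve\alpha_1$.

## 3 The Fathi problem and its targets

From now on, $n\geqslant2$. Let $L$ be Murty's matrix [11], which has ones on the diagonal, twos below it, and zeros above it:

$$(Lw)_i=w_i+2\sum_{j<i}w_j,\qquad (L^{\mathsf T}z)_i=z_i+2\sum_{j>i}z_j. \tag{3.1}$$

The Fathi problem [7] is (1.1) with $M:=LL^{\mathsf T}$ and $q:=-e$. The matrix $M$ is positive definite. Since $Me^1+q=e-e^1$, the unique solution is $\bar x:=e^1$.

For $k\in[1:n]$, let $A_k:=[2:k]$ and $I_k:=\{1\}\cup[k+1:n]$, and let $\hat x^k$ be the solution to (2.1) for this partition. Define

$$p_i:=2(n-i)+1\qquad\text{and}\qquad D_k:=4(k-1)(n-k)+1.$$

> **Lemma 3.1 (the targets)** *Let $k\in[1:n]$ and $m:=n-k$. Then $\hat x^k=\bar x+z/D_k$, where $z$ is given by the first row of the table below. Moreover, $(M\hat x^k+q)_{A_k}>0$.*

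$$
\begin{array}{l|ccc}
 & i=1 & i\in[2:k] & i\in[k+1:n]\\ \hline
z_i & 2m & 0 & (-1)^{i-k}p_i\\
(L^{\mathsf T}z)_i & 0 & -2m & (-1)^{i-k}\\
(Mz)_i & 0 & -2m(2i-3) & -D_k\\
(M\bar x+q)_i & 0 & 1 & 1
\end{array}
$$

*Proof.* Because $p_j=(n-j+1)+(n-j)$, the tail sums of $z$ telescope:

$$\sum_{j>i}z_j=-(-1)^{i-k}(n-i)\qquad\text{for } i\in[k:n].$$

With (3.1), this gives the second row. Applying $L$ to the second row gives the third one. For $i>k$, the indices in $A_k$ contribute $-4m(k-1)$, and the alternating part $-2+2-\cdots\pm1$ equals $-1$.

The point $y:=\bar x+z/D_k$ vanishes on $A_k$. By the last two rows, $My+q$ vanishes on $I_k$. It is positive on $A_k$, since $2m(2i-3)\leqslant4m(k-1)<D_k$ for $i\leqslant k$. Hence $y=\hat x^k$. $\square$

## 4 The lower bound

Following [5; (4.1)], let $\mathcal X_k$ be the set of points $x$ such that

$$x_{A_k}<(Mx+q)_{A_k},\qquad x_{I_k}>(Mx+q)_{I_k},$$

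$$\frac{(Mx+q-x)_i}{(Mx+q-x)_{i+2}}<\frac{(M_{I_kI_k}^{-1}e_{I_k})_i}{(M_{I_kI_k}^{-1}e_{I_k})_{i+2}}\qquad\text{for } i\in[k+1:n-2],$$

where the components of $M_{I_kI_k}^{-1}e_{I_k}$ are indexed by $I_k$. Every point of $\mathcal X_k$ is off the kinks and has target $\hat x^k$.

Since $M_{I_kI_k}^{-1}e_{I_k}=\hat x^k_{I_k}$, lemma 3.1 shows that the last right-hand side is $p_i/p_{i+2}$. We therefore introduce the affine functions

$$u_i(x):=\frac{(x-Mx-q)_i}{p_i}.$$

In these coordinates, $\mathcal X_k$ is the open polyhedron on which

$$u_i<0\ \text{ for } i\in A_k,\qquad u_i>0\ \text{ for } i\in I_k, \tag{4.1}$$

$$u_i<u_{i+2}\ \text{ for } i\in[k+1:n-2], \tag{4.2}$$

and lemma 3.1 gives

$$u_1(\hat x^k)>0,\qquad u_i(\hat x^k)<0\ \text{ for } i\in A_k,\qquad u_i(\hat x^k)=\frac{(-1)^{i-k}}{D_k}\ \text{ for } i>k. \tag{4.3}$$

Note that $0\in\mathcal X_1$, because $u_i(0)=1/p_i$ is positive and increases with $i$. Note also that $\hat x^n=\bar x\in\mathcal X_n$.

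> **Lemma 4.1 (one iteration)** *Let $k\in[1:n-1]$ and $x\in\mathcal X_k$. For the Fathi problem, every step from $x$ allowed by algorithm 2.1 ends in $\mathcal X_{k+1}\setminus\{\bar x\}$.*

*Proof.* Write $x(t):=(1-t)x+t\hat x^k$. By (4.3), $u_i$ and $u_{i+2}$ take the same value at $\hat x^k$ for $i\in[k+1:n-2]$. For these indices and all $t<1$, we thus have

$$(u_{i+2}-u_i)(x(t))=(1-t)\,(u_{i+2}-u_i)(x)>0. \tag{4.4}$$

Compare (4.1) with (4.3). Each $u_i$ keeps a strict constant sign on the segment $[x,\hat x^k]$, except for $i=k+1,k+3,\dots$, where it decreases and vanishes at some $t=t_i\in(0,1)$. These $t_i$ are the break-stepsizes in $(0,1)$. By (4.4), $u_{i+2}$ is still positive when $u_i$ vanishes, so $t_{k+1}<t_{k+3}<\cdots$.

The algorithm therefore takes $\alpha\in(t_{k+1},t_{k+3})$ if $k\leqslant n-3$, and $\alpha\in(t_{k+1},1]$ otherwise. In both cases, $u_{k+1}$ becomes negative and all the other signs are kept, so $x^+=x(\alpha)$ satisfies (4.1) for $k+1$. Condition (4.2) for $k+1$ follows from (4.4) when $k\leqslant n-3$, and is void otherwise. Hence $x^+\in\mathcal X_{k+1}$.

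Finally, the affine function $p_1u_1+u_n$ equals $1-1=0$ at $\bar x$. It is positive at $x$ by (4.1), and also at $\hat x^k$, where it equals $1+(2(n-k)\pm1)/D_k$. So $\bar x$ is not on the segment $[x,\hat x^k]$. $\square$

> **Proposition 4.2 (iteration count of the scheme [5; proposition 4.4])** *Consider the Fathi problem of dimension $n\geqslant2$, and let $k\in[1:n-1]$. Every run of algorithm 2.1 from a point of $\mathcal X_k$ reaches the solution in exactly $n-k+1$ iterations. In particular, the count is $n$ from any point of $\mathcal X_1$, including zero.*

*Proof.* The starting point is not $\bar x$, since $u_n$ is positive on $\mathcal X_k$ and negative at $\bar x$. By lemma 4.1, the first $n-k$ iterations avoid $\bar x$ and lead to a point $x\in\mathcal X_n$. Its target $\bar x$ also lies in the convex set $\mathcal X_n$, so there is no break-stepsize in $(0,1)$. The next iteration returns $\bar x$. $\square$

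This completes the proof of the main result. It applies at once to any run of algorithm 2.2 whose extra stepsizes are small enough, at each iteration, to obey rules 2 and 3. That is the argument of [5; corollary 4.5]. Since the iterates depend on the extra stepsizes, we also check that one threshold can be fixed in advance.

> **Corollary 4.3 (iteration count of the Harker and Pang algorithm)** *Consider the Fathi problem of dimension $n\geqslant2$, and let $k\in[1:n-1]$ and $x^0\in\mathcal X_k$. There is an $\bar\varepsilon>0$, depending only on $n$ and $x^0$, such that every run of algorithm 2.2 from $x^0$ with all its extra stepsizes in $(0,\bar\varepsilon]$ reaches the solution in exactly $n-k+1$ iterations.*

*Proof.* Choose $C\geqslant1$ and $\delta\in(0,1]$ such that $u_i(x^0)\leqslant C$ for all $i$, and $(u_{i+2}-u_i)(x^0)\geqslant\delta$ for $i\in[k+1:n-2]$. Set $\eta:=1/(4Cn^2)$ and $\bar\varepsilon:=\delta\eta^n$.

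Suppose that the current iterate $x$ lies in $\mathcal X_j$, with $k\leqslant j<n$, and satisfies

$$u_i(x)\leqslant C\ \text{ for } i>j,\qquad (u_{i+2}-u_i)(x)\geqslant\delta\eta^{j-k}\ \text{ for } i\in[j+1:n-2]. \tag{4.5}$$

This is true initially, with $j=k$. By (4.3) and $1\leqslant D_j\leqslant n^2$, the break-stepsizes $t_{j+1},t_{j+3},\dots$ satisfy

$$1-t_i=\frac1{1+D_ju_i(x)}\geqslant2\eta.$$

Hence $\alpha=t_{j+1}+\varepsilon\leqslant1-\eta$. If $j\leqslant n-3$, we also have

$$t_{j+3}-t_{j+1}=(1-t_{j+1})(1-t_{j+3})\,D_j\,(u_{j+3}-u_{j+1})(x)\geqslant4\delta\eta^{j-k+2}>\bar\varepsilon.$$

The step is thus allowed by algorithm 2.1, and $x^+\in\mathcal X_{j+1}$. The bounds (4.5) hold at $x^+$ for $j+1$: the first by (4.3) and convexity, the second by (4.4) and $1-\alpha\geqslant\eta$.

By induction, the run obeys algorithm 2.1 until it enters $\mathcal X_n$, where both algorithms use rule 1. Proposition 4.2 gives the count. $\square$

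## 5 Conclusion

The iteration count of [5] comes from the fact that the scaled coordinates of the target $\hat x^k$ with index larger than $k$ take only two values, in alternation. A step of length $\alpha<1$ multiplies the differences between those of equal parity by $1-\alpha$. Their order is therefore preserved, and they change sign one at a time in the order of their indices. The argument relies on the step stopping before the second kink. It gives no count for larger extra stepsizes or for exact line search, both of which are examined numerically in [5; section 5].
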